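\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\Rad}{\overline{\mathcal{R}}_n}
\newcommand{\MSCE}{\mathsf{MSCE}}
\newcommand{\Co}{C^{\mathrm{ora}}}

\title{An Elementary Proof of the Oracle Inequality\\ for Minimax Conditional Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact conditional coverage is out of reach in finite samples, so conditional guarantees for prediction sets take the form of error bounds. Bao, Zhang, Wang, Ren and Zou (2026) gave an oracle inequality for the mean squared coverage error of Minimax Optimization Predictive Inference (MOPI). Their proof rests on three consequences of Talagrand's concentration inequality. We give a short, self-contained proof that does not use that inequality. One exponential-moment bound, proved for a single observation and then iterated, does the work of concentration, symmetrization and contraction. The oracle inequality then follows by rescaling and completing two squares. The resulting bound has no iterated logarithm and does not need a symmetric weight class. Two examples show that the conventions under which we read the original statement are necessary.
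\end{abstract}

\section{Introduction}

A prediction set $C(X)$ should contain the label $Y$ with probability $1-\alpha$. Conformal prediction delivers this on average over the population \citep{vovk2005}. Applications often ask for more, namely
\begin{equation}\label{eq:target}
\mathbb{P}\{Y\in C(X)\mid Z\}=1-\alpha ,
\end{equation}
where $Z$ may be the covariate, a group label or a sensitive attribute. In general, no informative distribution-free procedure achieves \eqref{eq:target} \citep{vovk2012}. One can instead ask that the coverage residual be nearly orthogonal to a class $\F$ of weight functions of $Z$ \citep{gibbs2025}.

The MOPI method of \citet{bao2026} turns this requirement into a game between a set $C$ and a weight $f\in\F$. Their main result, Theorem~4.1, compares the mean squared coverage error (MSCE) of the empirical solution with that of the best set in the class. Their convergence rates are derived from it.

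The original proof needs three uniform deviation bounds. Two are imported: Theorem~14.1 of \citet{wainwright2019} and Lemma~14 of \citet{foster2023}. The third is obtained from the inequality of \citet{bousquet2003} by a union bound over scales. All three depend on the concentration theorem of \citet{talagrand1996}. The proof then uses the symmetry of $\F$, tests the objective at a data-dependent multiple of a projection, and distinguishes three cases according to the size of that projection.

\subsection{A snapshot of the ideas and contributions}

Our starting point is that the \emph{logarithm of an exponential moment} of an empirical supremum can be compared directly with the \emph{mean} of a Rademacher supremum. If arbitrary offsets are allowed inside both suprema, the comparison passes from one observation to $n$ by Jensen's inequality. For one observation it is a short calculation. This leads to the following simplifications.

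\begin{itemize}
\item[(1)] No result from empirical process theory is quoted. The comparison (Lemma~\ref{lem:comparison}) and Markov's inequality supply all three deviation bounds.
\item[(2)] The minimax argument consists of two completed squares. One bounds the MSCE of every set by its empirical objective, using a fixed multiple of the projection. The other bounds the objective of the oracle set. The case analysis and the symmetry assumption disappear.
\item[(3)] There is no union bound over scales, so the iterated logarithm in the original bound disappears too.
\end{itemize}

The proof occupies Appendices~\ref{app:comparison}--\ref{app:main}. One hypothesis of the original theorem contains an unspecified constant. Appendix~\ref{app:linear} adds that any constant is allowed when $\F$ is a linear space, as it is for the weight classes proposed by \citet{bao2026}. For other classes the constant must be small (Remark~\ref{rem:reading}).

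\subsection{Related works}

The analysis of \citet{bao2026} adapts that of \citet{dikkala2020} for conditional moment models. We keep their plan of comparing the objective at the estimator and at the oracle, with a projected residual as the test function. Testing at a deterministic multiple of the residual and completing a square are also familiar from adversarial estimation; see \citet{chernozhukov2021} and \citet{bennett2023}. Recent work in this area still relies on the localized concentration lemma of Foster and Syrgkanis \citep{shen2026,tan2026}, and \citet{vanderlaan2026} surveys the underlying tools. The rescaling by which we localize is due to \citet{massart2000} and \citet{bartlett2005}.

Lemma~\ref{lem:comparison} is an analogue, for bounded empirical processes, of the Gaussian bound on the Wills functional \citep{mcmullen1991,vitale1996,mourtada2023}. \citet{grunwald2019} relate similar exponential moments to Rademacher complexity, and \citet{kanade2022} bound those of offset processes through an exponential Efron--Stein inequality. Induction on coordinates with a free offset is the mechanism behind the contraction principle \citep{ledoux1991}, and it is close to the infimum-convolution method of \citet{maurey1991} and \citet{samson2007}. We have not seen Lemma~\ref{lem:comparison} in this form. The tail bound deduced from it, Lemma~\ref{lem:tail}, is known up to constants: it also follows from contraction and Theorem~2.1 of \citet{bartlett2005}.

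\medskip
\noindent\textbf{Notations.}
The data $\mathcal{D}_n=\{W_i\}_{i=1}^n$ are i.i.d.\ copies of $W=(X,Y,Z)\sim P$. We write $Ph=\E h(W)$, $P_nh=n^{-1}\sum_i h(W_i)$ and $\|h\|=(Ph^2)^{1/2}$. The Euclidean norm is $|\cdot|$, and $a\vee b=\max\{a,b\}$. The $\varepsilon_i$ are independent uniform signs, independent of the data. As usual, suprema are assumed measurable and the minimizers named below are assumed to exist.

\section{Minimax Optimization for Conditional Coverage}

Let $\fC$ be any class of set-valued functions. For $C\in\fC$, define
\[
\xi_C(W)=\mathbf{1}\{Y\notin C(X)\}-\alpha,\qquad m_C(Z)=\E[\xi_C(W)\mid Z],\qquad \MSCE(C)=\|m_C\|^2 .
\]
The oracle set $\Co$ minimizes the MSCE over $\fC$. We abbreviate $\xi_0=\xi_{\Co}$ and $m_0=m_{\Co}$.

Let $\F$ be a class of functions of $Z$ carrying a norm $\|\cdot\|_\F$, and let $\gamma\ge0$. The MOPI set is
\[
\widehat C\in\operatorname*{arg\,min}_{C\in\fC}J(C),\qquad
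J(C)=\sup_{f\in\F}\big\{P_n(f\xi_C-f^2)-\gamma\|f\|_\F^2\big\}.
\]
Throughout, $\MSCE(\widehat C)$ denotes the random variable $\E[m_{\widehat C}(Z)^2\mid\mathcal{D}_n]$.

\section{Theoretical Results}

We state the oracle inequality, then the two lemmas behind it, and finally two variants.

\subsection{Oracle inequality for MOPI}

\begin{assumption}\label{as:ball}
For some $U>0$, the functions in $\F_U=\{f\in\F:\|f\|_\F^2\le U\}$ take values in $[-1,1]$, and $\F_U$ is star-shaped: $t\F_U\subseteq\F_U$ for $t\in[0,1]$. Each $f\in\F\setminus\F_U$ satisfies $\sqrt U f/\|f\|_\F\in\F_U$.
\end{assumption}

\begin{assumption}\label{as:approx}
For each $C\in\fC$, the $L_2$ projection $f_C$ of $m_C-m_0$ onto $\F_U$ satisfies $\|f_C-(m_C-m_0)\|\le\eta$.
\end{assumption}

Put $g_C=f_C(\xi_C-\xi_0)$ and $\G=\{g_C:C\in\fC\}$. We call $\delta>0$ a \emph{critical radius} of a class $\A$ if
\begin{equation}\label{eq:radius}
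\Rad(r;\A):=\E\sup_{h\in\A,\ \|h\|\le r}\Big|\frac1n\sum_{i=1}^n\varepsilon_ih(W_i)\Big|\le r\delta\qquad\text{for all }r\ge\delta .
\end{equation}
For a star-shaped class, multiplying $h$ by $\delta/r$ shows that \eqref{eq:radius} is equivalent to $\Rad(\delta;\A)\le\delta^2$. For any other class, it suffices that the latter inequality hold for the star hull.

\begin{theorem}[Oracle inequality]\label{thm:main}
Let Assumptions~\ref{as:ball} and~\ref{as:approx} hold, let $\delta_{n,\F_U}$ and $\delta_{n,\G}$ be critical radii of $\F_U$ and $\G$, and let $\zeta\in(0,1)$. Suppose that every $f\in\F$ satisfies
\begin{equation}\label{eq:compat}
\gamma\|f\|_\F^2\le\|f\|^2
\qquad\text{and}\qquad
\Big(\delta_{n,\F_U}+\sqrt{\tfrac{\log(1/\zeta)}{n}}\Big)\|f\|_\F\le K\sqrt U\,\|f\|,
\end{equation}
where $K$ is arbitrary if $\F$ is a linear space, and $K\le1/306$ otherwise. Then, for an absolute constant $c$, with probability at least $1-4\zeta$,
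\[
\MSCE(\widehat C)\le30\,\MSCE(\Co)+2\eta^2+c\,(1+K^4)\Big(\delta_{n,\F_U}^2+\delta_{n,\G}^2+\frac{\log(1/\zeta)}{n}\Big).
\]
\end{theorem}

The choice $\gamma=0$ is allowed, so both parts of Theorem~4.1 of \citet{bao2026} are covered. Their bound has $\log(\log_2(1/\delta_{n,\G})/\zeta)$ in place of $\log(1/\zeta)$. This is at least as large when $\delta_{n,\G}\le1/2$, which is the only nontrivial range.

\begin{remark}[Reading of the original statement]\label{rem:reading}
Theorem~\ref{thm:main} makes three points explicit. Each enters the original proof, and Appendix~\ref{app:examples} shows that none can be omitted.
\begin{itemize}
\item[(i)] The original proof treats $\G$ as star-shaped in order to obtain \eqref{eq:radius}. We assume only \eqref{eq:radius}. The single inequality $\Rad(\delta;\G)\le\delta^2$ is not enough.
\item[(ii)] The original proof shrinks each $f\notin\F_U$ into $\F_U$. This is the last sentence of Assumption~\ref{as:ball}, and it is automatic for linear or star-shaped $\F$.
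\item[(iii)] The original statement writes the second condition in \eqref{eq:compat} with ``$\lesssim$'', and its appendix takes the constant to be $1/\sqrt2$. For linear $\F$ we allow every constant. For general $\F$ we need a smaller one, and the conclusion is in fact false with $1/\sqrt2$.
\end{itemize}
\end{remark}

\subsection{Comparison inequality for exponential moments}

\begin{lemma}\label{lem:comparison}
Let $(a_t)$ and $(b_t)$ be uniformly bounded families of functions such that $|a_t|\le1/2$ and $|a_t-a_s|\le|b_t-b_s|$ pointwise, for all indices $s,t$. Put $\bar a_t=a_t-P(a_t+a_t^2)$. For every bounded family of real numbers $(u_t)$,
\begin{equation}\label{eq:comparison}
\log\E\exp\sup_t\Big\{u_t+\sum_{i=1}^n\bar a_t(W_i)\Big\}\le\E\sup_t\Big\{u_t+12\sum_{i=1}^n\varepsilon_ib_t(W_i)\Big\}.
\end{equation}
\end{lemma}

The offsets $u_t$ serve only to make the induction work. Setting them to zero gives the tail bound that we need.

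\begin{lemma}\label{lem:tail}
Let $\delta>0$ and $\rho=306\,\delta$. Let $\A$ be a class of $[-1,1]$-valued functions with $\sup_{h\in\A}\|h\|\le\rho$ and $\Rad(\rho;\A)\le4\rho\delta$. Let $\phi_h(w)=\phi(w,h(w))$, where each $\phi(w,\cdot)$ is $1$-Lipschitz on $[-1,1]$ and vanishes at $0$. With probability at least $1-2e^{-2n\delta^2}$,
\[
\sup_{h\in\A}|(P_n-P)\phi_h|\le\rho^2/6 .
\]
\end{lemma}

\subsection{Penalized sets and infinite-dimensional weight classes}

From now on, put
\[
\tilde\delta_\F=\delta_{n,\F_U}+\sqrt{\tfrac{\log(1/\zeta)}{n}},\quad
\tilde\delta_\G=\delta_{n,\G}+\sqrt{\tfrac{\log(1/\zeta)}{n}},\quad
\rho_\F=306\,\tilde\delta_\F,\quad\rho_\G=306\,\tilde\delta_\G .
\]

\begin{corollary}\label{cor:variants}
(i) If $\widehat C$ minimizes $J(C)+\mathrm{pen}(C)$ for a nonnegative penalty, Theorem~\ref{thm:main} holds with the additional term $28\,\mathrm{pen}(\Co)$.

(ii) If \eqref{eq:compat} is replaced by $\gamma\ge\rho_\F^2/(2U)$, the bound of Theorem~\ref{thm:main} holds with $K=0$ and the additional term $\gamma U/7$.
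\end{corollary}

Part (i) contains the penalized version in Appendix~C.3 of \citet{bao2026}, because $2\,\mathrm{pen}\le\tilde\delta_\F^2+\mathrm{pen}^2/\tilde\delta_\F^2$. Part (ii) uses the tuning of \citet{dikkala2020}. It is the appropriate form for an infinite-dimensional reproducing kernel Hilbert space, since a linear space satisfying \eqref{eq:compat} has finite dimension (Appendix~\ref{app:linear}).

\section{Concluding Remarks}

We have not optimized constants, and two questions about them remain. For nonlinear weight classes, the threshold for $K$ lies between $1/306$ and $1/2$, and we do not know its value. We also do not know whether the factor multiplying $\MSCE(\Co)$ can be brought close to one under the present assumptions.

\appendix
\numberwithin{equation}{section}

\section{Proofs of Main Results}

\subsection{Proof of Lemma~\ref{lem:comparison}}\label{app:comparison}

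\paragraph*{Step 1: One observation.}
Adding a constant to all the $u_t$ shifts both sides of \eqref{eq:comparison} equally. Raising one nearly maximal $u_s$ to $\sup_tu_t$ changes both sides arbitrarily little. So we may assume that $u_t\le u_s=0$ for all $t$. Put
\[
D(w)=\sup_t\big\{u_t/3+|a_t(w)-a_s(w)|\big\}\in[0,1].
\]
We show that $6PD$ lies between the two sides.

The map $x\mapsto x+x^2$ is $2$-Lipschitz on $[-\frac12,\frac12]$, so
\[
u_t+\bar a_t\le\bar a_s+u_t+|a_t-a_s|+2P|a_t-a_s|\le\bar a_s+D+2PD .
\]
On the same interval $e^x\le1+x+x^2$, which gives $Pe^{\bar a_s}\le1$. Also $\bar a_s\le3/4$, so $e^{\bar a_s}(e^D-1)\le e^{3/4}(e-1)D\le4D$. The left side of \eqref{eq:comparison} is therefore at most
\[
\log Pe^{\bar a_s+D}+2PD\le\log(1+4PD)+2PD\le6PD .
\]
On the right side, averaging over the sign at a fixed $w$ gives
\[
\tfrac12\sup_{t,t'}\big\{u_t+u_{t'}+12\,(b_t(w)-b_{t'}(w))\big\}
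\ge\sup_t\big\{u_t/2+6\,|b_t(w)-b_s(w)|\big\}\ge6D(w).
\]
Here we first set one of the two indices equal to $s$, and then used $u_t\le0$ and $|b_t-b_s|\ge|a_t-a_s|$.

\paragraph*{Step 2: Induction.}
Let $\E'$ integrate over $(W_i,\varepsilon_i)_{i<n}$, let $\E''$ integrate over $W_n$, and put
\[
V=\sup_t\Big\{u_t+\bar a_t(W_n)+12\sum_{i<n}\varepsilon_ib_t(W_i)\Big\},\qquad L=\log\E''e^V .
\]
Apply the case $n-1$ with offsets $u_t+\bar a_t(W_n)$. It shows that the left side of \eqref{eq:comparison} is at most $\log\E''e^{\E'V}$. This is at most $\E'L$, because Jensen's inequality gives $\E''e^{\E'(V-L)}\le\E'\E''e^{V-L}=1$. Finally, Step~1 with offsets $u_t+12\sum_{i<n}\varepsilon_ib_t(W_i)$ shows that $\E'L$ is at most the right side of \eqref{eq:comparison}. \qed

\subsection{Proof of Lemma~\ref{lem:tail}}

Put $\lambda=\delta/\rho$. Apply Lemma~\ref{lem:comparison} with $u_h=0$, $a_h=\lambda\phi_h$ and $b_h=\lambda h$. Since $Pa_h^2\le\delta^2$,
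\[
\log\E\exp\Big(n\lambda\sup_{h\in\A}(P_n-P)\phi_h\Big)\le n\delta^2+12n\lambda\cdot4\rho\delta=49n\delta^2 .
\]
By Markov's inequality, the supremum exceeds $51\delta^2/\lambda=\rho^2/6$ with probability at most $e^{-2n\delta^2}$. The same holds for $-\phi$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We may assume that $\zeta<1/4$. Put $\rho=\rho_\F\vee\rho_\G$.

\paragraph*{Step 1: Deviation bounds.}
Apply Lemma~\ref{lem:tail} with $\delta=\tilde\delta_\F$ to the ball $\{f\in\F_U:\|f\|\le\rho_\F\}$, once with $\phi(w,v)=\xi_0(w)v$ and once with $\phi(w,v)=v^2/2$. Apply it a third time, with $\delta=\tilde\delta_\G$ and $\phi(w,v)=v$, to
\[
\A=\big\{\rho_\G^2\,g/(\|g\|\vee\rho_\G)^2:g\in\G\big\}.
\]
This class qualifies: its members have norm at most $\rho_\G$, and the weight on $g$ is at most $4^{-k}$ when $\|g\|\ge2^k\rho_\G$, so
\[
\Rad(\rho_\G;\A)\le\sum_{k\ge0}4^{-k}\,\Rad(2^{k+1}\rho_\G;\G)\le4\rho_\G\tilde\delta_\G .
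\]
Each application fails with probability at most $2\zeta^2\le\zeta$.

For $f\in\F$, let $N(f)=\max\{\rho_\F,\ \|f\|,\ \rho_\F\|f\|_\F/\sqrt U\}$. By Assumption~\ref{as:ball}, $\rho_\F f/N(f)$ belongs to the ball above. Undoing the scalings, we find that with probability at least $1-3\zeta$, for all $f\in\F$ and $g\in\G$,
\begin{equation}\label{eq:event}
|(P_n-P)f\xi_0|\le\frac{N(f)^2}{6},\qquad
|(P_n-P)f^2|\le\frac{N(f)^2}{3},\qquad
|(P_n-P)g|\le\frac{\|g\|^2+\rho^2}{6}.
\end{equation}
We work on this event. Note that
\begin{equation}\label{eq:N}
N(f)^2\le\|f\|^2+\rho^2
\end{equation}
for every $f\in\F_U$. If $K\le1/306$, then \eqref{eq:compat} gives \eqref{eq:N} for every $f\in\F$.

\paragraph*{Step 2: The objective controls the MSCE.}
Fix $C\in\fC$ and write $f=f_C$. Then $f\xi_C=f\xi_0+g_C$ and $\|g_C\|\le\|f\|$. Test the supremum defining $J(C)$ at $f/14\in\F_U$. By \eqref{eq:event}, \eqref{eq:N} and $\gamma\|f\|_\F^2\le\|f\|^2$,
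\begin{align*}
28J(C)&\ge2P_nf\xi_C-\tfrac17\big(P_nf^2+\gamma\|f\|_\F^2\big)\\
&\ge2Pfm_C-\tfrac23\big(\|f\|^2+\rho^2\big)-\tfrac17\big(\tfrac73\|f\|^2+\tfrac13\rho^2\big)\\
&\ge2Pfm_C-\|f\|^2-\rho^2\;=\;\|m_C\|^2-\|m_C-f\|^2-\rho^2 .
\end{align*}
Assumption~\ref{as:approx} gives $\|m_C-f\|\le\|m_0\|+\eta$. Hence
\begin{equation}\label{eq:lower}
\MSCE(C)\le28J(C)+2\|m_0\|^2+2\eta^2+\rho^2\qquad\text{for all }C\in\fC .
\end{equation}

\paragraph*{Step 3: The oracle has a small objective.}
Let $K\le1/306$. For every $f\in\F$, \eqref{eq:event} and \eqref{eq:N} give
\[
P_n(f\xi_0-f^2)\le Pfm_0-\|f\|^2+\tfrac12N(f)^2\le Pfm_0-\tfrac12\|f\|^2+\tfrac12\rho^2\le\tfrac12\|m_0\|^2+\tfrac12\rho^2 .
\]
Thus $J(\widehat C)\le J(\Co)\le(\|m_0\|^2+\rho^2)/2$, and \eqref{eq:lower} yields
\[
\MSCE(\widehat C)\le16\,\MSCE(\Co)+2\eta^2+15\rho^2 .
\]
This is the claimed bound, by the definition of $\rho$. For linear $\F$ and larger $K$, bound $J(\Co)$ by Lemma~\ref{lem:linear} below instead, with $K\vee1$ in place of $K$. \qed

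\subsection{Arbitrary constants for linear weight classes}\label{app:linear}

\begin{lemma}\label{lem:linear}
Let $\F$ be a linear space satisfying Assumption~\ref{as:ball} and \eqref{eq:compat}, with $K\ge1$ and $\zeta<1/4$. Then $\dim\F\le4K^4n\tilde\delta_\F^2$, and $J(\Co)\le\|m_0\|^2+2K^4\tilde\delta_\F^2$ with probability at least $1-\zeta$.
\end{lemma}

\begin{proof}
Write $\delta=\tilde\delta_\F$, so that $n\delta^2\ge\log(1/\zeta)\ge1$. By \eqref{eq:compat}, $\|\cdot\|$ is a norm on $\F$. Let $\psi=(\psi_1,\dots,\psi_d)$ be an $L_2$-orthonormal family in $\F$, and put $S=\sum_i\varepsilon_i\psi(Z_i)$. For every unit vector $\beta$, the function $(\delta/K)\beta^\top\psi$ lies in $\F_U$ by \eqref{eq:compat}, and its $L_2$ norm is at most $\delta$. Taking suprema over $\beta$ gives $|\psi|\le K/\delta\le K\sqrt n$ and, by \eqref{eq:radius}, $\E|S|\le Kn\delta$. Expanding the powers of $S$ gives
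\[
\E|S|^2=nd,\qquad \E|S|^4\le nP|\psi|^4+3n^2d^2\le4K^2n^2d^2 .
\]
H\"older's inequality $(\E|S|^2)^3\le(\E|S|)^2\,\E|S|^4$ now yields $d\le4K^4n\delta^2$.

Take $d=\dim\F$, and let $\Pi$ be the orthogonal projection of $\mathbb{R}^n$ onto $\{(f(Z_i))_{i\le n}:f\in\F\}$. Write $(\xi_0(W_i))_{i\le n}=\mu+v$, where $\mu_i=m_0(Z_i)$. Dropping the penalty and maximizing over $f$,
\[
2nJ(\Co)\le\tfrac12|\Pi(\mu+v)|^2\le|\mu|^2+|\Pi v|^2 .
\]
Given $Z_1,\dots,Z_n$, the $v_i$ are independent and centered, and each lies in an interval of length one. Hoeffding's lemma says that such variables satisfy $\E_ve^{xv_i}\le e^{x^2/8}$ for all real $x$. Linearizing with an independent standard Gaussian vector $G$, as in \citet{hsu2012},
\[
\E_ve^{|\Pi v|^2}=\E_G\E_ve^{\sqrt2\langle\Pi G,v\rangle}\le\E_Ge^{|\Pi G|^2/4}\le2^{d/2}.
\]
Also $\E e^{|\mu|^2}\le(1+2\|m_0\|^2)^n$, since $|m_0|\le1$. Therefore $\log\E e^{2nJ(\Co)}\le2n\|m_0\|^2+d/2$. By Markov's inequality, $J(\Co)\le\|m_0\|^2+d/(4n)+\delta^2/2$ with probability at least $1-\zeta$.
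\end{proof}

\subsection{Proof of Corollary~\ref{cor:variants}}

For (i), insert $J(\widehat C)\le J(\Co)+\mathrm{pen}(\Co)$ into \eqref{eq:lower}. For (ii), every $f\in\F$ satisfies $N(f)^2\le\|f\|^2+\rho^2+2\gamma\|f\|_\F^2$. The penalty in $J$ cancels the last term, so the bound on $J(\Co)$ in Step~3 is unchanged. In Step~2, use $\gamma\|f_C\|_\F^2\le\gamma U$, which adds at most $\gamma U/7$ to \eqref{eq:lower}. \qed

\section{Necessity of the Conventions in Remark~\ref{rem:reading}}\label{app:examples}

These examples play no part in the proof. In both, $X$ is constant, $\|\cdot\|_\F$ is the supremum norm, $U=1$, $\gamma=0$, $\zeta<1/4$ is fixed, and $n\to\infty$.

\begin{example}[The critical radius of $\G$]
Let $n$ be even and $\alpha=1/2$. Let $Z$ be constant, $\F=\mathbb{R}$, and $Y$ uniform on $\{1,\dots,n^3\}$. Let $\fC$ consist of $\Co=\{1,\dots,n^3/2\}$ and all sets that omit at most $n$ points. Then $\MSCE(\Co)=\eta=0$. For large $n$, every other $C$ has $|f_C|=|m_C|\ge1/4$ and $\|g_C\|\ge1/8$. Thus $\delta=n^{-1/2}$ satisfies $\Rad(\delta;\G)=0\le\delta^2$. It is also a critical radius of $\F_U$, and \eqref{eq:compat} holds with $K\to0$.

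Here $J(C)=(P_n\xi_C)^2/4$. With probability tending to one, the $Y_i$ are distinct and $J(\Co)>0$. A set omitting exactly half of the sample then has $J=0$. So $\widehat C\ne\Co$ and $\MSCE(\widehat C)\ge1/16$, whereas the bound computed with this $\delta$ tends to zero.
\end{example}

\begin{example}[Nonlinear weight classes]
Let $\alpha=1/4$, let $Y$ be uniform on $[0,1]$, and let $\fC=\{[0,\frac34],[0,1]\}$. Let $Z$ be independent of $Y$ and uniform on $\{1,\dots,n^3\}$. Fix a set $B$ with $p=\mathbb{P}(Z\in B)\sim n^{-1/2}$. Call $f$ a \emph{spike} if $f=1$ on all but at most $n$ points of $B$, and $|f|\le1/n$ everywhere else. Let $\F$ consist of the constants and all real multiples of spikes. This class is symmetric and satisfies Assumption~\ref{as:ball}. Also $\MSCE(\Co)=\eta=0$, and $n^{-1/2}$ is a critical radius of $\G$, which has one nonzero element.

Let $M_\pm$ count the indices $i$ with $Z_i\in B$ and $\varepsilon_i=\pm1$. Every spike satisfies
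\[
\|f\|^2\ge p-n^{-2},\qquad\Big|\sum_i\varepsilon_if(Z_i)\Big|\le(M_+\vee M_-)+1 .
\]
Since $\E(M_+\vee M_-)\le(np+\sqrt{np})/2$, the class $\F_U$ has a critical radius $(\frac12+o(1))\sqrt p$. Hence \eqref{eq:compat} holds with $K=\frac12+o(1)$, which is eventually below $1/\sqrt2$.

With probability tending to one, the $Z_i$ are distinct and some $Y_i$ exceeds $3/4$. For each $C$ there is then a spike $f$ with $nf(Z_i)=\xi_C(W_i)/2$ for all $i$, so $J(C)=P_n\xi_C^2/4$. The unique minimizer is $\widehat C=[0,1]$. Its MSCE is $1/16$, whereas the bound would be $O(n^{-1/2})$.

Finally, delete from $\F$ the nonconstant elements of $\F_U$. The estimator is unchanged on the event just described, and now $\delta_{n,\F_U}=n^{-1/2}$ and $K\to0$. Every hypothesis of Theorem~\ref{thm:main} holds except the last sentence of Assumption~\ref{as:ball}, so that sentence cannot be omitted either.
\end{example}

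\end{document}
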